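# ORACLE COMPLEXITY OF NONSMOOTH INTERVAL-VALUED AND MULTIOBJECTIVE SEMI-INFINITE PROGRAMS WITH AN UNKNOWN INVEXITY KERNEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semi-infinite interval-valued vector programs, confined to a ball by one known constraint, whose endpoint functions are invex with respect to a common Lipschitz kernel. The kernel is unknown, and only a class containing it is given. For Hölder data with a fixed exponent above $1/2$, a randomized procedure meets any attainable target up to $\varepsilon$ and satisfies all but a fraction $\beta$ of the constraints up to $\varepsilon$. Its number of yes-or-no queries is nearly linear in the metric entropy of the class. It is polynomial in the dimension, the number of objectives, $1/\beta$, and the logarithms of $1/\varepsilon$ and of the bounds on the data. The dependence on the entropy is optimal in the worst case, up to logarithmic factors. For finite-dimensional linear classes, we also treat lower semicontinuous data whose epigraph boundaries satisfy a tube volume bound, at a cost polynomial in the bounds on the data and the kernel.

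**Mathematics Subject Classification.** 90C34, 90C26, 90C60, 49J52.

**Keywords.** Multiobjective semi-infinite programming, interval-valued functions, invexity, convexificators, oracle complexity, metric entropy.

## 1. INTRODUCTION

Interval-valued programs describe uncertain objectives and constraints by lower and upper bounds. Their Karush–Kuhn–Tucker (KKT) theory was developed by Wu [22]. Sufficient conditions are commonly obtained from generalized convexity, and in particular from the invexity of Hanson [10], in which the direction $\bar x-x$ is replaced by a vector field called the kernel; see [24] and, for infinitely many constraints, [14]. Jennane, Kalmoun and Lafhim [12] treated multiobjective semi-infinite programs whose interval data need not be Lipschitz, by means of convexificators and asymptotic convexity. Results of this kind recognize a solution once it is given. They do not say whether generalized convexity helps to find one.

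For convex programs, the number of function evaluations needed is polynomial in the dimension and in $\ln(1/\varepsilon)$ [9, 16]. Lee and Valiant [15] extended this to unconstrained measurable star-convex functions. Rusciano [20] obtained such a bound for subgradient queries to geodesically convex functions on a known Hadamard manifold. In these results the shape of the paths leading to the solution is known in advance. Methods for smooth quasar-convex functions [8, 11], for invex programs with a known kernel [2] and for hidden convexity [7] have bounds that depend polynomially on the conditioning of the problem. On the negative side, linear optimization over a star-shaped set is already NP-hard [4].

In this paper we show that the paths may be curved and unknown. What matters is the number of bits needed to describe the kernel. We assume that one known constraint confines the problem to a ball and that the kernel is Lipschitz and belongs to a given class $\mathcal K$.

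- For Hölder data with a fixed exponent $\alpha>1/2$ and an **arbitrary** class $\mathcal K$, the number of queries is nearly linear in the metric entropy of $\mathcal K$. Apart from this factor, it is polynomial in the dimension and polylogarithmic in the accuracy and in the bounds on the data (Theorem 5.2). This covers arbitrary convex programs written in unknown nonlinear coordinates from a regular parametric family.
- For a **linear** class of dimension $d$, the data may be discontinuous, provided that they are lower semicontinuous and the boundaries of their epigraphs satisfy a tube volume bound. The work is then polynomial in $d$ and in the bounds on the data, if the integration of a known differential equation counts as one operation (Theorem 5.4).
- The dependence on the entropy is optimal in the worst case up to logarithmic factors, even in the plane (Proposition 6.3).

Constraints are sampled and are met up to $\varepsilon$ outside a set of indices of measure $\beta$. No constraint qualification and no continuity in the index are used. Theorem 5.2 bounds queries only, and its other computations may be exponential. Since we ask for more than measurability, our theorems do not contain that of [15].

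The method follows a path on which the remaining candidate kernels roughly agree. If the path fails, bisection locates a very short step where it leaves an epigraph. The main point is that polynomially many yes-or-no queries near this step refute a substantial part of the candidates, although no gradient need exist there.

The outer scheme borrows from the halving algorithm [17] and from shallow cuts [9]. Cutting planes in a space of certificates or maps have been used for Lyapunov functions [19] and for variational inequalities [23]. Other borrowed ideas are credited where they occur.

Section 2 collects the tools, and Section 3 states the problem and restates invexity as an invariance property. Section 4 derives a necessary condition on the kernel that can be found by queries. The complexity bounds are proved in Section 5. Section 6 contains examples and the lower bound, and Section 7 concludes.

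## 2. PRELIMINARIES

We write $|\cdot|$ for the Euclidean norm, $B(a,r)$ for a closed ball and $e_i$ for the coordinate vectors. Constants in $O(\cdot)$ are absolute unless stated otherwise. The tangent cone of $S$ at $z\in S$ is
$$T_S(z)=\{v:\ \exists\,\tau_i\downarrow0,\ \exists\, v_i\to v,\ z+\tau_iv_i\in S\}.$$
The lower Dini derivative and the contingent derivative of $\varphi$ are
$$\varphi^-(x,v)=\liminf_{\tau\downarrow0}\frac{\varphi(x+\tau v)-\varphi(x)}{\tau},\qquad \varphi^\downarrow(x,v)=\liminf_{\tau\downarrow0,\ v'\to v}\frac{\varphi(x+\tau v')-\varphi(x)}{\tau}.$$
Clearly $\varphi^\downarrow\le\varphi^-$.

**Definition 2.1** ([13]). A closed set $\partial^*\varphi(x)$ is an upper convexificator of $\varphi$ at $x$ if $\varphi^-(x,v)\le\sup_{\zeta\in\partial^*\varphi(x)}\langle\zeta,v\rangle$ for all $v$.

Let $X$ be a Lipschitz vector field on an open set $O$. A set $S\subset O$ is *invariant* under $X$ if every forward trajectory starting in $S$ stays in $S$ for as long as it stays in $O$.

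**Lemma 2.2** (Nagumo [18]; see [1], Chap. 1). *If $S$ is relatively closed in $O$ and $X(z)\in T_S(z)$ for all $z\in S$, then $S$ is invariant under $X$.*

For an ellipsoid $\mathcal E=\{c+Ew:|w|\le1\}\subset\mathbb R^k$ with $E$ invertible, and a unit vector $\gamma$, put
$$\mathcal E[\gamma]=\{c+Ew:\ |w|\le1,\ \langle\gamma,w\rangle\ge-1/(4k)\}.$$
The following is the shallow cut lemma of Yudin and Nemirovskii (see [9]).

**Lemma 2.3.** *If $k\ge2$, then $\mathcal E[\gamma]$ lies in an explicit ellipsoid of volume at most $e^{-1/(16k)}\operatorname{vol}\mathcal E$.*

*Proof.* We may take $\mathcal E=B(0,1)$ and $\gamma=e_1$. Put $s=1/(4k)$. The function
$$w_1\mapsto \frac{(w_1-s)^2}{(1-s)^2}+\frac{1-w_1^2}{1+6s^2}$$
is convex, and it is at most $1$ at $w_1=1$ and at $w_1=-s$. Hence $\mathcal E[\gamma]$ lies in the ellipsoid with center $se_1$, first semi-axis $1-s$ and other semi-axes $\sqrt{1+6s^2}$. The ratio of the volumes is at most $e^{-s+3ks^2}=e^{-1/(16k)}$. □

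For closed intervals $A=[A^L,A^U]$ and $C=[C^L,C^U]$, we write $A\preceq C$ if $A^L\le C^L$ and $A^U\le C^U$. We write $A<_{LU}C$ if both inequalities are strict. Vectors of intervals are compared componentwise. Adding a real number to such a vector means adding it to every endpoint.

## 3. THE PROBLEM AND ITS REFORMULATION

Let $n\ge2$, and let $U\subset\mathbb R^n$ be the open ball of radius $2$ about the origin. We consider the program of [12], with the non-strict order in the constraints:
$$\min\{F(x)=(F_1(x),\dots,F_p(x)):x\in\Omega\},\qquad\Omega=\{x\in U:G_t(x)\preceq A_t,\ \forall t\in T\}.\tag{3.1}$$
Here $F_k=[F_k^L,F_k^U]$ and $G_t=[G_t^L,G_t^U]$. We call $F_k^L,F_k^U,G_t^L,G_t^U$ the *endpoint functions*. A point $\bar x\in\Omega$ is weak efficient if no $x\in\Omega$ satisfies $F(x)<_{LU}F(\bar x)$.

A *target* is a vector of intervals $Y=(Y_1,\dots,Y_p)$. Its *residuals* are the functions
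$$F_k^L-Y_k^L,\qquad F_k^U-Y_k^U,\qquad G_t^L-A_t^L,\qquad G_t^U-A_t^U .$$
Let $f_Y$ be the maximum of the $2p$ objective residuals, and let $g_t$ be the maximum of the two residuals of index $t$. As in the reformulation in [12], a feasible point $\bar x$ is weak efficient exactly when it minimizes $f_{F(\bar x)}$ on $\Omega$.

The following assumption is in force throughout. The radii are a normalization, and $\Lambda\ge1$ is a known constant.

**Assumption 3.1.**

1. The endpoint functions are lower semicontinuous on $U$. They and the endpoints of the $A_t$ are bounded by $\Lambda$ in absolute value.
2. An index $t_0$ is known such that $g_{t_0}(0)\le0$, and $g_{t_0}(x)>1$ whenever $|x|\ge1$.
3. Indices $t$, together with $A_t$, can be drawn from a complete probability measure $\nu$ on $T$. The data are jointly measurable in $(t,x)$.

A *query* names an endpoint function $\varphi$, a point $x$ and a number $y$. The answer says whether $\varphi(x)\le y$.

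**Definition 3.2.** Let $\mathcal K$ be a class of Lipschitz maps $U\to\mathbb R^n$. Problem (3.1) is *$\mathcal K$-invex towards* $\bar x\in\Omega$ if there is $\eta\in\mathcal K$ such that
$$\varphi^\downarrow(x,\eta(x))\le\varphi(\bar x)-\varphi(x)\tag{3.2}$$
for all $x\in U$ and all endpoint functions $\varphi$. A target $Y$ is *attainable* if $f_Y(\bar x)\le0$ for some such $\bar x$.

Condition (3.2) holds, in particular, if the endpoint functions have upper convexificators, bounded or not, with
$$\langle\zeta,\eta(x)\rangle\le\varphi(\bar x)-\varphi(x)\qquad\text{for all }\zeta\in\partial^*\varphi(x).$$
Our procedures know $\mathcal K$, but neither $\eta$ nor $\bar x$.

**Lemma 3.3.** *Let $Y$ be attainable, with kernel $\eta$. For each residual $\varphi$, the set $\operatorname{epi}\varphi\subset U\times\mathbb R$ is invariant under*
$$X(x,y)=(\eta(x),-y).$$

*Proof.* Since $\varphi(\bar x)\le0$, we have $\varphi^\downarrow(x,\eta(x))\le-\varphi(x)$. Let $\varphi(x)\le y$. There are $\tau_i\downarrow0$ and $v_i\to\eta(x)$ with
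$$\varphi(x+\tau_iv_i)\le(1-\tau_i)\varphi(x)+o(\tau_i)\le y-\tau_iy+o(\tau_i).$$
Thus $X(x,y)\in T_{\operatorname{epi}\varphi}(x,y)$, and Lemma 2.2 applies. □

Fix $\varepsilon,\beta,q\in(0,1/2]$. An *$(\varepsilon,\beta)$-solution* for $Y$ is a point $x$ with
$$f_Y(x)\le\varepsilon,\qquad\nu\{t:g_t(x)>\varepsilon\}\le\beta .$$
If $T$ is finite, $\nu$ is uniform and $\beta<1/|T|$, this means that every constraint holds up to $\varepsilon$.

A procedure *solves the target problem* if, for each $Y$, the following holds with probability at least $1-q$: it returns an $(\varepsilon,\beta)$-solution, or it reports failure and $Y$ is not attainable.

Our procedures work in at most $R$ rounds, where $R$ is fixed in advance, and they share the following test.

**Test of a point $x$.** Compare with $\varepsilon$ the values at $x$ of the following residuals, in this order: those of $t_0$, those of the objectives, and those of $\lceil\beta^{-1}\ln(3R/q)\rceil$ newly drawn indices. If none exceeds $\varepsilon$, return $x$. Otherwise, the first one that exceeds $\varepsilon$ is called the *violated residual*.

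A point that is not an $(\varepsilon,\beta)$-solution passes with probability at most $q/(3R)$. So the probability of ever returning such a point is at most $q/3$. If a step of a procedure cannot be carried out, the procedure reports failure. It therefore remains to bound the probability of failure when $Y$ is attainable. In that case all residuals are at most $2\Lambda$.

## 4. NECESSARY CONDITION FOR THE KERNEL

Suppose that a short step leaves an invariant set. If the boundary were smooth, its normal would give a half-space containing the kernel. We obtain a substitute by sending a unit flux through a thin double cone around the step, in the spirit of Bogovskii's solution of the divergence equation [3].

**Lemma 4.1.** *Let $k\ge2$, $\kappa=1/(4k^2)$, $0<\sigma_0\le\kappa/2$ and $q'\in(0,1/2]$. Let $\chi:Q\to[0,1]$ be of class $C^1$ on $Q=[0,1]\times[-\kappa,\kappa]^k$, with*
$$\chi(0,\xi)=1\quad\text{and}\quad\chi(1,\xi)=0\qquad\text{whenever }\|\xi\|_\infty\le\sigma_0 .$$
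*Suppose that a Bernoulli variable of mean $\chi(s,\xi)$ can be drawn at any point of $Q$. Then $O(k^5\ln^2(1/\sigma_0)\ln(k/q'))$ draws yield a unit vector $\gamma$ such that, with probability at least $1-q'$, every $w\in B(0,1)$ satisfying*
$$\partial_s\chi+\langle w,\nabla_\xi\chi\rangle\ge-\tfrac1{10}\quad\text{on }Q\tag{4.1}$$
*also satisfies $\langle\gamma,w\rangle\ge-1/(4k)$.*

*Proof.* Let $b(\lambda)=\cos^2(\pi\lambda/2)$ on $[-1,1]$, and $b=0$ elsewhere. This is an even $C^1$ probability density with $\int b'^2/b=\pi^2$. Put $\sigma(s)=\sigma_0+\kappa s(1-s)\le\kappa$ and $\lambda_i=\xi_i/\sigma(s)$. Define
$$\psi_0(s,\xi)=\sigma(s)^{-k}\prod_{i=1}^kb(\lambda_i),\qquad\psi_i=(1-2s)\lambda_i\psi_0\quad(1\le i\le k).$$
Write $\partial_0=\partial_s$ and $\partial_i=\partial_{\xi_i}$. Since $\sigma'=\kappa(1-2s)$, differentiation gives
$$\partial_0\psi_0+\kappa\sum_{i=1}^k\partial_i\psi_i=0.\tag{4.2}$$

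For $0\le i,j\le k$, set $M_{ij}=\int_Q\psi_i\,\partial_j\chi$. Integrate by parts, using the values of $\chi$ at $s=0$ and $s=1$ and the oddness of $\psi_i$ in $\xi_i$. This gives
$$M_{00}=-1-\int_Q\chi\,\partial_0\psi_0,\qquad M_{ij}=-\int_Q\chi\,\partial_j\psi_i\quad\text{for }(i,j)\ne(0,0).\tag{4.3}$$
By (4.2), it follows that $M_{00}+\kappa\sum_{i\ge1}M_{ii}=-1$.

Consider the $2k$ affine functions
$$\ell_i^\pm(w)=\int_Q(\psi_0\pm\psi_i)\big(\partial_s\chi+\langle w,\nabla_\xi\chi\rangle\big)=M_{00}\pm M_{i0}+\sum_{j=1}^kw_j(M_{0j}\pm M_{ij}).$$
Each $\psi_0\pm\psi_i$ is a probability density on $Q$. So $\ell_i^\pm(w)\ge-1/10$ whenever $w$ satisfies (4.1). On the other hand,
$$\frac1{2k}\sum_{i=1}^k\big[\ell_i^+(k\kappa e_i)+\ell_i^-(-k\kappa e_i)\big]=M_{00}+\kappa\sum_{i=1}^kM_{ii}=-1.\tag{4.4}$$

We now estimate the $M_{ij}$. Let
$$I=\int_0^1\frac{ds}{\sigma(s)}\le2\int_0^{1/2}\frac{ds}{\sigma_0+\kappa s/2}\le\frac4\kappa\ln\frac1{\sigma_0}.$$
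Draw $s$ with density $1/(I\sigma)$, then $\xi$ with density $\psi_0(s,\cdot)$, and then a Bernoulli variable $Z$ of mean $\chi(s,\xi)$. The variable $IZ\sigma\,\partial_j\psi_i/\psi_0$ has mean $\int_Q\chi\,\partial_j\psi_i$.

For all $i\ge0$ and $j\ge1$,
$$\Big|\frac{\sigma\partial_j\psi_i}{\psi_0}\Big|\le1+\Big|\frac{b'}b(\lambda_j)\Big|,\qquad\Big|\frac{\sigma\partial_0\psi_i}{\psi_0}\Big|\le3\kappa+\kappa\sum_{l=1}^k\Big(1+\Big|\frac{b'}b(\lambda_l)\Big|\Big).$$
Both right-hand sides have $L^2$ norm at most $5$, so each variance is at most $25I^2$. Take the median of $O(\ln(k/q'))$ averages of $O(kI^2)$ draws, using the same draws for all $(i,j)$. With probability at least $1-q'$, this estimates every $M_{ij}$ within $1/(16\sqrt k)$. The resulting affine functions $\hat\ell_i^\pm$ are then within $1/4$ of $\ell_i^\pm$ on $B(0,1)$.

By (4.4), one of them, say $\hat\ell$, satisfies $\hat\ell(w_0)\le-3/4$ at a known point $w_0$ of norm $k\kappa=1/(4k)$. Every $w\in B(0,1)$ satisfying (4.1) has $\hat\ell(w)\ge-7/20>\hat\ell(w_0)$. Let $\gamma$ be the normalized gradient of $\hat\ell$. Then
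$$\langle\gamma,w\rangle>\langle\gamma,w_0\rangle\ge-1/(4k).$$
If the gradient vanishes, there is no such $w$, and any $\gamma$ will do. □

**Theorem 4.2.** *Let $m,k\ge2$, $K\ge1$, $q'\in(0,1/2]$, $0<h\le1/(130mK)$ and*
$$\rho=130\,mK^2h^2 .$$
*Let $a,c\in\mathbb R^m$ and $W\in\mathbb R^{m\times k}$ be given, and let $S$ be a measurable set. Assume that*

1. *$|c+Ww|\le K$ whenever $\|w\|_1\le1/(4k)$;*
2. *$B(a,\rho)\subset S$ and $B(a+hc,\rho)\cap S=\emptyset$;*
3. *$S$ is invariant under an unknown $K$-Lipschitz field $X$, defined on an open set $O\supset B(a,2Kh)$.*

*Then $O(k^5\ln^2(k/h)\ln(k/q'))$ tests of membership in $S$ yield a unit vector $\gamma$ such that, with probability at least $1-q'$, for all $w$,*
$$|w|\le1\ \text{ and }\ |c+Ww-X(a)|\le K^2h\quad\Longrightarrow\quad\langle\gamma,w\rangle\ge-\frac1{4k}.\tag{4.5}$$

*Proof.* Let $\Phi_\tau$ be the flow of $X$, and let $\psi\ge0$ be a $C^1$ function with compact support in $O$. The map $\Phi_{-\tau}$ is $e^{K\tau}$-Lipschitz. Invariance and a change of variables give, for small $\tau>0$,
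$$\int_S\psi\le\int\mathbf 1_S(\Phi_\tau z)\,\psi(z)\,dz\le e^{mK\tau}\int_S\psi\circ\Phi_{-\tau}.$$
Differentiating at $\tau=0$, we obtain
$$\int_S\langle X,\nabla\psi\rangle\le mK\int_S\psi.\tag{4.6}$$

Let $\omega$ be the probability density proportional to $(1-4|z|^2/\rho^2)_+^2$. Integration in polar coordinates gives
$$\int|\nabla\omega|=\frac2\rho\cdot\frac{m(m+2)(m+4)}{(m+1)(m+3)}\le\frac{4m}\rho .$$
Put $u(z')=\int_S\omega(z-z')\,dz$. Note that $\rho\le Kh$.

We now freeze the field, as in the commutator estimate of [5]. Let $z'\in B(a,Kh)$ and $|v-X(a)|\le K^2h$. On the support of $\psi=\omega(\cdot-z')$ we have $|v-X|\le3K^2h$. Hence (4.6) yields
$$h\langle v,\nabla u(z')\rangle=-h\int_S\langle v,\nabla\psi\rangle\ge-mKh-\frac{12mK^2h^2}\rho\ge-\frac{13mK^2h^2}\rho=-\frac1{10}.\tag{4.7}$$

With $\kappa$ and $Q$ as in Lemma 4.1, define
$$\chi(s,\xi)=u\big(a+h(sc+W\xi)\big),\qquad\sigma_0=\frac{\kappa\rho}{2Kh}\in[\kappa h,\kappa/2].$$
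On $Q$ we have $\|\xi\|_1\le1/(4k)$, so $|c\pm W\xi|\le K$. Consequently $|W\xi|\le K$ and $|sc+W\xi|\le K$. If $\|\xi\|_\infty\le\sigma_0$, then $|hW\xi|\le\rho/2$, and assumption 2 gives $\chi(0,\xi)=1$ and $\chi(1,\xi)=0$.

One membership test, at a point shifted by a sample of $\omega$, is a Bernoulli variable of mean $\chi(s,\xi)$. By (4.7) with $v=c+Ww$, each $w$ on the left of (4.5) satisfies (4.1). Lemma 4.1 completes the proof. □

## 5. SUFFICIENT CONDITIONS FOR POLYNOMIAL QUERY COMPLEXITY

In this section $m=n+1$ and $K=6\Lambda$, and $\rho=130mK^2h^2$ as above.

We first need a velocity on which a list of candidate kernels agrees, in the sense that every cut near it refutes many of them. It is found by discarding outliers, an idea related to [6].

**Lemma 5.1.** *Let $v_1,\dots,v_N\in B(0,\Lambda)\subset\mathbb R^n$, $0<h\le1$ and $D=\lceil16n^2\ln(2\Lambda/h)\rceil+1$. There is an ellipsoid $\mathcal E=\{c+Ew:|w|\le1\}$ such that, for every unit vector $\gamma$, at least $N/D$ indices $i$ satisfy*
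$$B(v_i,h)\subset\mathcal E,\qquad B(v_i,h)\not\subset\mathcal E[\gamma].\tag{5.1}$$
*Moreover, $|c+Ew|\le2\Lambda$ whenever $|w|\le1/(4n)$.*

*Proof.* Start with $B(0,2\Lambda)$, which contains all the balls. While the property fails for some $\gamma$, replace $\mathcal E$ by the ellipsoid of Lemma 2.3. Each replacement loses fewer than $N/D$ balls. After $D$ replacements, some ball of radius $h$ would remain in an ellipsoid of volume at most
$$e^{-D/(16n)}\operatorname{vol}B(0,2\Lambda)<\operatorname{vol}B(0,h).$$
So the process stops earlier.

In the coordinates $w$, (5.1) shows that the support function of the convex hull of the balls exceeds $1/(4n)$ in every unit direction. This hull therefore contains $\{|w|\le1/(4n)\}$. Since it lies in $B(0,2\Lambda)$, the last claim follows. □

**Theorem 5.2.** *Let Assumption 3.1 hold, and let $\alpha\in(1/2,1]$. Suppose that every endpoint function satisfies $|\varphi(x)-\varphi(x')|\le\Lambda|x-x'|^\alpha$ on $U$. Let $\mathcal K$ be any class of $\Lambda$-Lipschitz fields bounded by $\Lambda$. Put*
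$$h=\Big(\frac{\varepsilon}{2000\,m\Lambda K^2}\Big)^{1/(2\alpha-1)},\qquad L=\ln\frac1h,\qquad H=1+\ln|\mathcal N|,$$
*where $\mathcal N\subset\mathcal K$ is a finite $h$-net of $\mathcal K$ in the supremum norm. Then a randomized procedure solves the target problem with*
$$O\Big(n^2LH\Big[p+\Big(n^5L^2+\frac1\beta\Big)\ln\frac{nLH}q\Big]\Big)$$
*queries.*

*Proof.* The choice of $h$ gives $h\le1/(130mK)$ and
$$\rho+\Lambda\rho^\alpha\le260\,m\Lambda K^2h^{2\alpha}<\frac{\varepsilon h}4.\tag{5.2}$$
This is the only place where $\alpha>1/2$ is used.

Let $D$ be as in Lemma 5.1, and put $R=\lceil DH\rceil$ and $J=\lceil(2/h)\ln(2\Lambda/\varepsilon)\rceil$. The procedure keeps a list of candidates, initially $\mathcal N$, and reports failure if the list becomes empty. A round has four steps.

*Step 1: the path.* Put $x_0=0$. Given $x_j$, apply Lemma 5.1 to the vectors $V(x_j)$, with $V$ in the list. Call the resulting ellipsoid $\mathcal E_j=\{c_j+E_jw:|w|\le1\}$, and put $x_{j+1}=x_j+hc_j$. Stop at the first index $j^*$ with $|x_{j^*}|\ge1$ or $j^*=J$. This step uses no queries.

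*Step 2: the test.* Test $x_{j^*}$. If it is not returned, let $\varphi$ be the violated residual.

*Step 3: bisection.* Define the levels
$$y_j=\begin{cases}\varepsilon&\text{if }\varphi\text{ belongs to }t_0,\\ \max\{\varepsilon,\,2\Lambda(1-h/2)^j\}&\text{otherwise.}\end{cases}$$
In the second case $g_{t_0}(x_{j^*})\le\varepsilon$, so $|x_{j^*}|<1$ and $j^*=J$. Thus, if $Y$ is attainable, both cases give $\varphi(x_0)\le y_0$ and $\varphi(x_{j^*})>\varepsilon=y_{j^*}$. With $O(\ln J)=O(L)$ queries, bisection finds $j<j^*$ such that
$$\varphi(x_j)\le y_j,\qquad\varphi(x_{j+1})>y_{j+1}\ge(1-h/2)y_j.\tag{5.3}$$

*Step 4: the cut.* Put $\hat y=(1+h/4)y_j$. Apply Theorem 4.2 with $k=n$, $q'=q/(3R)$ and
$$S=\operatorname{epi}\varphi,\qquad a=(x_j,\hat y),\qquad c=(c_j,-\hat y),\qquad Ww=(E_jw,0).$$
Let $\gamma$ be its output. Delete every candidate $V$ whose ball $B(V(x_j),h)$ lies in $\mathcal E_j$ but not in $\mathcal E_j[\gamma]$.

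By Lemma 5.1, Step 4 deletes at least a fraction $1/D$ of the list, whatever $\gamma$ is. So there are at most $D\ln|\mathcal N|+1\le R$ rounds. Since $D=O(n^2L)$, the bound on the queries follows.

Now let $Y$ be attainable, with kernel $\eta$. We check the assumptions of Theorem 4.2.

- The first follows from Lemma 5.1 and $\hat y\le3\Lambda$.
- For the second, note that $a+hc=(x_{j+1},(1-h)\hat y)$ and $(1-h)\hat y\le(1-3h/4)y_j$. By (5.3), $a$ lies at least $\varepsilon h/4$ above the graph of $\varphi$, and $a+hc$ lies at least $\varepsilon h/4$ below it. Hence (5.2) gives the two balls.
- The third is Lemma 3.3, since $|x_j|<1$ and $2Kh<1$.

So, with probability at least $1-q/3$, (4.5) holds in every round.

Choose $V^\circ\in\mathcal N$ within $h$ of $\eta$. Suppose that $B(V^\circ(x_j),h)\subset\mathcal E_j$. Each point $c_j+E_jw$ of this ball has $|w|\le1$ and
$$|c+Ww-X(a)|=|c_j+E_jw-\eta(x_j)|\le2h\le K^2h.$$
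By (4.5), the ball lies in $\mathcal E_j[\gamma]$. Thus $V^\circ$ is never deleted, the list never becomes empty, and the procedure returns a point. □

**Remark 5.3.** The proof uses invariance only in the region $y>\varepsilon/2$. There, by continuity, tangency needs checking only on the graph. So it suffices that some $\eta\in\mathcal K$ satisfies
$$\varphi(x)>\varepsilon/2\quad\Longrightarrow\quad\varphi^\downarrow(x,\eta(x))\le-\delta$$
for all residuals, with a known $\delta\in(0,1]$. One then multiplies the class by $2\Lambda/\delta$ and replaces $\Lambda$ by $2\Lambda^2/\delta$. This covers a quantitative form of pseudoinvexity, and the margin $\delta$ enters $L$ only through $\ln(1/\delta)$.

For a linear class, an ellipsoid of parameters can replace the list. The path is then a trajectory of a Lipschitz field, and a random starting point can replace Hölder continuity.

For $P\ge1$, we call a function $\varphi$ *$P$-regular* if, for every $s\in(0,1]$, the $s$-neighborhood of the boundary of $\operatorname{epi}\varphi$ relative to $U\times\mathbb R$ has volume at most $Ps$. Lipschitz functions have this property for some $P$. So do bounded semialgebraic functions, continuous or not.

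**Theorem 5.4.** *Let Assumption 3.1 hold, let all endpoint functions be $P$-regular, and let $g_{t_0}\le0$ on $[-r,r]^n$, where $P$ and $r>0$ are known. Let*
$$\mathcal K=\{\Psi\theta:\ \theta\in\mathbb R^d,\ |\theta|\le1\},$$
*where $d\ge2$ and $\Psi:U\to\mathbb R^{n\times d}$ is $\Lambda$-Lipschitz and bounded by $\Lambda$ in the operator norm. Put*
$$L=n\Lambda\ln\frac{4\Lambda}\varepsilon+n\ln\frac1r+\ln\frac{dpP}{\beta q}.$$
*Then a randomized procedure solves the target problem with*
$$O\big(d^7L^4+d^2L(p+L/\beta)\big)$$
*queries. Its other work consists of a number of operations polynomial in $d,p,L$ and $1/\beta$. An operation is an elementary operation on real numbers, a draw from $\nu$ or from an explicit density, an evaluation of $\Psi$, or an evaluation of the flow of a known field $\Psi\theta$.*

*Proof.* Let $h=e^{-CL}$, where $C$ is a large absolute constant. Put
$$R=\lceil16d^2\ln(2/h)\rceil+1,\qquad J=\lceil h^{-1}\ln(4\Lambda/\varepsilon)\rceil.$$
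The procedure keeps an ellipsoid $\mathcal E=\{\theta+Ew:|w|\le1\}\subset\mathbb R^d$, initially $B(0,2)$. Each round either returns a point, or produces a unit vector $\gamma$ and updates $\mathcal E$ by Lemma 2.3. Failure is reported after $R$ updates.

*Description of a round.* Suppose first that $\theta_0=\theta+Ew_0$ lies outside $B(0,2)$ for some $w_0=\pm e_i/(4d)$. Take $\gamma=-E^\top\theta_0/|E^\top\theta_0|$. Every $\theta+Ew\in B(0,2)$ then has $\langle\gamma,w\rangle>\langle\gamma,w_0\rangle$. So $\mathcal E\cap B(0,2)\subset\mathcal E[\gamma]$.

Otherwise, $|\theta+Ew|\le2$ whenever $\|w\|_1\le1/(4d)$. Draw $x_0$ uniformly from $[-r,r]^n$ and, independently, $\mu$ uniformly from $[1,2]$. Let $x_j$ be the position at time $jh$ of the trajectory of $\Psi\theta$ from $x_0$.

Inspect $|x_j|$ every $\lfloor1/(8\Lambda h)\rfloor$ steps. Stop at the first inspection with $|x_j|\ge1$, or at $j=J$, and call the last index $j^*$. The speed is at most $2\Lambda$, so the trajectory stays in $B(0,5/4)$.

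Test $x_{j^*}$. If it is not returned, let $\varphi$ be the violated residual. Put $y_j=\mu\bar ye^{-jh}$, where $\bar y=\varepsilon/2$ if $\varphi$ belongs to $t_0$, and $\bar y=2\Lambda$ otherwise. Write $z_j=(x_j,y_j)$.

As in the previous proof, if $Y$ is attainable, then $z_0\in\operatorname{epi}\varphi$ and $z_{j^*}\notin\operatorname{epi}\varphi$. Bisection finds $j$ with $z_j\in\operatorname{epi}\varphi$ and $z_{j+1}\notin\operatorname{epi}\varphi$. Obtain $\gamma$ from Theorem 4.2 with $k=d$, $q'=q/(3R)$ and
$$S=\operatorname{epi}\varphi,\qquad a=z_j,\qquad c=(\Psi(x_j)\theta,-y_j),\qquad Ww=(\Psi(x_j)Ew,0).$$

A round evaluates the flow $O(L)$ times and makes $O(p+L/\beta+d^5L^3)$ queries. Since $R=O(d^2L)$, the stated bounds follow.

*The points $z_j$ avoid the boundary.* Fix a round and one of the residuals drawn for its test. This residual is independent of $(x_0,\mu)$, and we define $z_j$ for it as above.

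Where it is defined, the map $x_0\mapsto x_j$ has an $e^{2\Lambda jh}$-Lipschitz inverse. Hence, on the event $j\le j^*$, the point $z_j$ has a density bounded by
$$\frac{e^{(2n\Lambda+1)Jh}}{(2r)^n\,\varepsilon/2}=e^{O(L)}.$$
The probability that some $z_j$ lies within $2\rho$ of the boundary of the epigraph is therefore at most
$$(J+1)\,e^{O(L)}\cdot2P\rho\le e^{O(L)}h,$$
because $J=O(L/h)$ and $\rho=130mK^2h^2$.

There are at most $C^2e^{O(L)}$ pairs of a round and a residual. None of the constants implied in these estimates depends on $C$. So for large $C$, with probability at least $1-q/3$, no such event occurs.

*The cuts are valid.* Let $Y$ be attainable, with kernel $\Psi\theta^*$. Outside the event just excluded,
$$B(z_j,2\rho)\subset S,\qquad B(z_{j+1},2\rho)\cap S=\emptyset.$$
Also $|z_{j+1}-z_j-hc|\le K^2h^2\le\rho$. This proves the second assumption of Theorem 4.2. The first holds because $|\theta+Ew|\le2$ and $y_j\le4\Lambda$. The third is Lemma 3.3. So (4.5) holds in all rounds, outside a further event of probability at most $q/3$.

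If $|\theta+Ew-\theta^*|\le h$, then $|c+Ww-X(a)|\le\Lambda h\le K^2h$. By induction, both kinds of cut keep $B(\theta^*,h)$ inside $\mathcal E$. After $R$ updates, the volume of $\mathcal E$ would be smaller than that of this ball. Hence a point is returned. □

**Corollary 5.5.** *Assume the hypotheses of Theorem 5.2 or of Theorem 5.4. Let $\Omega^*$ be the set of points towards which (3.1) is $\mathcal K$-invex, and suppose $\Omega^*\ne\emptyset$. Let $Y$ have its endpoints in $[-\Lambda,\Lambda]$. Then $O(\ln(2\Lambda/\varepsilon))$ runs of the procedure, with $q$ divided by the number of runs, give with probability at least $1-q$ a point $x$ such that*
$$\nu\{t:g_t(x)>\varepsilon\}\le\beta,\qquad f_Y(x)\le\inf_{\Omega^*}f_Y+2\varepsilon .$$
*If $\Omega^*=\Omega$, then no $x'\in\Omega$ satisfies $F(x')+2\varepsilon<_{LU}F(x)$.*

*Proof.* Put $v=\inf_{\Omega^*}f_Y\in[-2\Lambda,2\Lambda]$. The target $Y+y$ is attainable for $y>v$ and for $y=2\Lambda$. So a reported failure shows that $y\le v$.

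Bisection on $[-2\Lambda,2\Lambda]$ gives numbers $y_-\le v$ and $y_+\le y_-+\varepsilon$, together with an $(\varepsilon,\beta)$-solution $x$ for $Y+y_+$. Hence $f_Y(x)\le v+2\varepsilon$. If $\Omega^*=\Omega$, a point $x'$ as in the statement would satisfy $f_Y(x')<v$, which is impossible. □

## 6. EXAMPLES

**Example 6.1** (Unknown coordinates). Let $\Phi:U\to\mathbb R^n$ be of class $C^1$ with invertible derivative. Let each endpoint function be $\varphi=\tilde\varphi\circ\Phi$, where $\tilde\varphi:\mathbb R^n\to\mathbb R$ satisfies
$$\tilde\varphi\big((1-\tau)z+\tau\Phi(\bar x)\big)\le(1-\tau)\tilde\varphi(z)+\tau\tilde\varphi(\Phi(\bar x))\qquad(z\in\mathbb R^n,\ 0\le\tau\le1).\tag{6.1}$$
Convex functions $\tilde\varphi$ satisfy this for every $\bar x$. Following the local preimage of the segment from $\Phi(x)$ to $\Phi(\bar x)$ shows that (3.2) holds with
$$\eta(x)=D\Phi(x)^{-1}\big(\Phi(\bar x)-\Phi(x)\big).$$

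Suppose that $\Phi$ is an unknown member of a family with $d$ parameters bounded by $\Lambda$. Suppose also that $\eta$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz in $x$, in $\bar x$ and in the parameters. Then $H=O((d+n)L)$ in Theorem 5.2. The functions $\tilde\varphi$ need not belong to any parametric family.

This applies to all polynomial maps $\Phi$ of a fixed degree, with $\Lambda$ polynomial in $n$ and in the bounds on the coefficients and on $D\Phi^{-1}$. For Lipschitz convex $\tilde\varphi$, the number of queries is then polynomial in $n$, $p$, $1/\beta$ and $\ln(\Lambda/(\varepsilon q))$.

If $\Phi(x',x'')=(x',x''-\Pi(x'))$ with an unknown quadratic map $\Pi$, then $\eta$ is a polynomial field of degree at most two. These fields form a linear space of dimension $O(n^3)$, so Theorem 5.4 is available. It allows, for instance, the discontinuous objective
$$F_1(x)=\big[\,|z|,\ (1+\mathbf 1_\Gamma(z))\,|z|\,\big],\qquad z=\Phi(x)-\Phi(\bar x),$$
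where $\Gamma$ is an open polyhedral cone.

**Example 6.2** (Analytic kernels). Fix $n$. Let $\mathcal K$ consist of all $\Lambda$-Lipschitz fields on $U$ that extend holomorphically, with bound $\Lambda$, to the polydisc of radius $4$. Truncating the Taylor series at degree $O(L)$ and rounding the coefficients gives $H=O(L^{n+1})$, with constants depending on $n$. Thus, under the hypotheses of Theorem 5.2 and for fixed $n,\alpha,p,\beta,q$, the mere existence of such a kernel makes the query complexity polylogarithmic in $\Lambda/\varepsilon$.

The last example shows that the entropy cannot be removed. It hides a narrow valley, a device used by Vavasis [21].

**Proposition 6.3.** *For each $d\ge2$ there are a class $\mathcal K$ with $|\mathcal K|\le(4d)^d$ and a family of problems satisfying the hypotheses of Theorem 5.2, with $n=2$, $p=|T|=\alpha=1$ and $\Lambda=O(d^4)$, for which the target $[0,0]$ is attainable. Every randomized procedure that meets this target up to $\varepsilon=1/8$ on all these problems, with probability at least $1/2$, needs at least $d$ queries in the worst case. This remains true if queries return exact values.*

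For this family and fixed $\beta$ and $q$, Theorem 5.2 gives $O(d\ln^5d)$ queries.

*Proof.* Put $s_i=i/(8d)$ and $\vartheta_0=0$. Choose
$$\vartheta_1,\dots,\vartheta_d\in\{l/(800d^2):\ l=0,\dots,4d-1\}.$$
Let $\vartheta$ be the $C^1$ piecewise cubic function with $\vartheta(s_i)=\vartheta_i$ and $\vartheta'(s_i)=0$, constant on each side of $[0,1/8]$. Then $|\vartheta'|\le1/10$. On $[s_i,s_{i+1}]$, the value $\vartheta(s)$ is a convex combination of $\vartheta_i$ and $\vartheta_{i+1}$, with weights depending only on $s$.

Let $\delta=1/(20000d^2)$ and $v=x_2-\vartheta(x_1)$, and define
$$f=\min\{f_1,f_2\},\qquad f_1=2+|x_1|+|x_2|,\qquad f_2=|x_1-\tfrac14|+|v|/\delta .$$
Take $F=[f,f]$ and the single constraint $[4f,4f]\preceq[1,1]$. We have $f(0)=1/4$. If $|x|\ge1$, then $|v|\ge\delta$ or $|x_1|\ge0.9$, so $f(x)>1/2$. Thus Assumption 3.1 holds. The point $\bar x=(1/4,\vartheta_d)$ is feasible, and $f(\bar x)=0$.

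*The kernel.* Put $C=10/\delta$ and $\lambda=\min\{1,|v|/\delta\}$, and define
$$\eta_1=(1-\lambda)(\tfrac14-x_1)-\lambda Cx_1,\qquad\eta_2=\vartheta'(x_1)\eta_1-3Cv .$$
The bound and the Lipschitz constant of $\eta$ are $O(d^4)$. Let $\mathcal K$ be the class of all these fields.

The derivative of $v$ along $\eta$ is $-3Cv$. Since $\lambda\le|v|/\delta$, the derivative of $f_2$ along $\eta$ is at most
$$-|x_1-\tfrac14|+\lambda(\tfrac94+2C)-3C|v|/\delta\le-f_2 .$$
Where $f_1<f_2$, we have $|v|>\delta$, so $\lambda=1$ and $|x_1|+|x_2|\ge\delta$. The derivative of $f_1$ along $\eta$ is then at most
$$-C|x_1|-3C|x_2|+\tfrac25C|x_1|\le-C\delta/2=-5\le-f_1 .$$
This proves (3.2).

*The lower bound.* Draw the $\vartheta_i$ independently and uniformly. Consider a procedure with at most $d-1$ queries, and fix its random choices. In a modified run, answer the $i$-th query with $f(x)$ if $x_1\le s_i$, and with $f_1(x)$ otherwise. The $i$-th query point of this run depends only on $\vartheta_1,\dots,\vartheta_{i-1}$.

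Since $f_1<5$ on $U$, its answer is wrong only if $x_1>s_i$ and $|v|\le5\delta$. For $x_1>s_i$, one of $\vartheta_i,\dots,\vartheta_d$ enters $\vartheta(x_1)$ with weight at least $1/2$. Given the other variables, the condition $|v|\le5\delta$ confines this one to an interval of length $20\delta<1/(800d^2)$. The probability of a wrong answer is therefore at most $1/(4d)$.

An output with $f\le1/8$ must have $x_1\ge s_d$ and $|v|\le\delta$. In the modified run this also has probability at most $1/(4d)$. So the true run succeeds with probability at most $1/4$. □

## 7. CONCLUSIONS

We have shown that invexity with an unknown Lipschitz kernel can be used to find approximate solutions of bounded interval-valued multiobjective semi-infinite programs. For Hölder data with exponent above $1/2$, the number of queries is controlled by the metric entropy of the class of kernels, and this dependence is sharp in the worst case up to logarithmic factors. For linear classes, the method extends to lower semicontinuous $P$-regular data, at a cost polynomial in $\Lambda$. We have not optimized the powers of $n$ and $d$. We do not know whether the exponent $1/2$ is a true threshold, or whether $P$-regularity can be removed for linear classes.
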